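\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diam}{\operatorname{diam}}

\title{Gossips, Prejudices, and Bounded Confidence:\\ Ergodic Dynamics in Opinion-Dependent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gossip dynamics among agents who are both prejudiced and selective. At each random meeting an agent is pulled toward its prejudice, and it listens to the other party only if their opinions are close enough. We prove that an arbitrarily weak prejudice in every agent makes the dynamics ergodic, in two settings. In the first, the weights are rational and satisfy a divisibility condition, which holds for instance with meeting weight $1/2$ and any common rational obstinacy. Ergodicity then holds on every directed network, for all prejudices and all heterogeneous confidence bounds, provided no bound equals the gap between the prejudices on its edge. In the second, the weights are arbitrary and trust is any step function of the disagreement. Ergodicity then holds for all confidence scales outside a set of Hausdorff dimension zero. In both settings the initial opinions are forgotten exponentially fast, and the time averages have a deterministic limit. Exceptions do occur: we give three prejudiced agents whose time averages diverge almost surely.
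\end{abstract}

\section{Introduction}

Two mechanisms are commonly used to explain why a society fails to agree. One is bounded confidence: agents ignore opinions that are far from their own~\cite{DNAW,HK}. The other is obstinacy: agents stay attached to a prejudice~\cite{FJ}. Under random pairwise communication, the two make opposite predictions about the role of history. Bounded confidence produces frozen clusters, whose positions depend on the order of the early meetings. Obstinacy produces lasting oscillations, whose statistics depend neither on that order nor on the starting point. The latter ergodic property was proved by Frasca, Ravazzi, Tempo, and Ishii~\cite{FRTI} for agents with any degree of obstinacy, and by Acemoglu, Como, Fagnani, and Ozdaglar~\cite{ACFO} for a mixture of totally stubborn and totally open-minded agents.

In this paper we ask which prediction survives when both mechanisms act. The arguments of~\cite{ACFO,FRTI,RFTI} need weights that do not depend on the opinions. Once confidence bounds are present, the expected opinions obey no closed equation, and the update is discontinuous. Two nearby profiles can fall on opposite sides of a bound and be separated at once. There is no continuous noise to smooth this out, and even with fixed weights the stationary law can be singular~\cite{PT}. The classical theory of random contractions with state-dependent probabilities requires Dini continuity~\cite{BDEG}, and its uniqueness theorem fails already for merely continuous probabilities~\cite{Stenflo}.

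We show that prejudice prevails. Theorem~\ref{thm:all} covers every network, every prejudice vector, and all confidence bounds except one explicit value per edge, under an arithmetic condition on the weights. Theorem~\ref{thm:generic} covers all weights and much more general trust rules, outside a zero-dimensional set of confidence scales. It contains the ergodicity statement of~\cite{FRTI} as the case of constant trust. Both proofs show that the opinions very rarely come very close to a confidence bound. For the first theorem, this rests on the fact that the updates, which contract real distances, expand $p$-adic ones.

Related rigorous work includes convergence results for heterogeneous bounds without prejudices~\cite{CSMB} and for synchronous updates with closed-minded agents~\cite{CW}, and steady states under diffusive noise~\cite{WBV}. We know of no earlier ergodic theorem for the combined gossip model. Several of our tools have antecedents. Backward iteration is standard~\cite{DF}. The proof of Theorem~\ref{thm:generic} adapts to random dynamics an idea of Chazelle~\cite{Chazelle}, who shifts the thresholds of a deterministic influence system and plays the number of itineraries against the contraction; see also~\cite{Gaivao,GP} on generic piecewise contractions. Finding expansion at a $p$-adic place goes back to Tits~\cite{Tits}, and is used for state-independent random affine maps in~\cite{Brofferio}. Turning approximate relations of small height into exact ones is a familiar step for random walks on groups~\cite{BG}.

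\subsection*{Paper organization}
Section~\ref{sect:known} recalls the model with fixed weights and shows how confidence bounds can destroy its ergodicity. Section~\ref{sect:model} states our results and tests their assumptions on examples. The two theorems are proved in Section~\ref{sect:analysis}, and open questions close the paper.

\subsection*{Notation}
The social network is a directed graph $(\V,\E)$ with $n$ nodes and all self-loops. An edge $(i,j)$ means that $i$ may listen to $j$, and a \emph{word} is a finite sequence of edges. Norms and diameters refer to the maximum norm. For a prime $p$, the $p$-adic absolute value on $\Q$ is given by $|p^ma/b|_p=p^{-m}$ for integers $a,b$ not divisible by $p$, and $|0|_p=0$. It satisfies $|s+t|_p\le\max(|s|_p,|t|_p)$, with equality if $|s|_p\ne|t|_p$. The positive constants $C$ and $\alpha$ may change from line to line and may depend on the parameters of the model, but never on time.

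\section{Prejudices and bounded confidence}\label{sect:known}

\subsection{The gossip model with fixed weights}
Agent $i$ has an opinion $x_i(k)\in\R$, a prejudice $u_i\in\R$, and an obstinacy $1-h_i\in[0,1]$. At each time $k\ge0$ an edge $e(k)$ is drawn uniformly from $\E$, independently of the past. If $e(k)=(i,j)$, then
\begin{equation}\label{eq:update}
x_i(k+1)=h_i\big((1-\gamma)x_i(k)+\gamma x_j(k)\big)+(1-h_i)u_i,
\end{equation}
and the other opinions are unchanged. In~\cite{FRTI} the weight $\gamma=\gamma_{ij}\in[0,1]$ is a constant. If every agent is linked, through edges of positive weight, to an agent with $h_m<1$, then the time averages
$$\bar x(k)=\frac1{k+1}\sum_{l=0}^kx(l)$$
converge in mean square to a deterministic vector. For suitable weights, this vector is the equilibrium of Friedkin and Johnsen's model.

\emph{Bounded confidence} replaces the constant weight by
\begin{equation}\label{eq:bc}
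\gamma=\begin{cases}\gamma_{ij}&\text{if }|x_i(k)-x_j(k)|<r_{ij},\\0&\text{otherwise,}\end{cases}
\end{equation}
where $r_{ij}>0$. In the first case we say that the meeting is \emph{accepted}. A refused meeting has the same effect as the self-loop $(i,i)$.

\subsection{Example}\label{sect:example}
Let an agent with prejudice and initial opinion $0$ listen to two totally stubborn agents at $-1$ and $1$. Both edges have weight $1/2$ and the same bound, which lies in $(1,2)$. Suppose that the listener has $h=1$. It can always hear at least one of the two sources, and a bounded number of consecutive meetings with that source puts the other out of reach forever. Its time average therefore tends to $1$ or to $-1$, each with probability $1/2$. Thus the connectivity condition above no longer ensures ergodicity.

\section{Opinion-dependent gossip dynamics}\label{sect:model}

We say that the dynamics is \emph{exponentially ergodic} if it has a unique invariant probability law, with mean $x^\star$, and the following holds for every cube $X=[a,b]^\V$ containing $u$.
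\begin{enumerate}
\item Run the dynamics from all $x(0)\in X$ with the same edges, and let $\Delta_k$ be the diameter of the set of resulting profiles $x(k)$. Then $\Exp[\Delta_k]\le Ce^{-\alpha k}$.
\item For every $x(0)\in X$, the law of $x(k)$ converges to the invariant law, $\bar x(k)\to x^\star$ almost surely, and $\Exp[\|\bar x(k)-x^\star\|^2]\le C/(k+1)$.
\end{enumerate}

Our first result uses the following condition on the weights.

\begin{assumption}\label{ass:prime}
All $h_i$ and $\gamma_{ij}$ are rational numbers in $[0,1)$. With fractions in lowest terms, some prime $p$ divides the denominator of every nonzero $h_i$ and divides the numerator of no $1-\gamma_{ij}$.
\end{assumption}

The assumption holds if $\gamma_{ij}=1/2$ and the nonzero $h_i$ share one rational value, however close to $1$. It also holds if all weights belong to $\{0,1/p,\dots,(p-1)/p\}$ for a prime $p$. Hence it is satisfied by a dense set of heterogeneous weights.

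\begin{theorem}[Ergodicity under bounded confidence]\label{thm:all}
Let Assumption~\ref{ass:prime} hold, and let the network, the real prejudices, and the real confidence bounds be arbitrary, subject to
\begin{equation}\label{eq:notie}
r_{ij}\ne|u_i-u_j|\qquad\text{for all }(i,j)\in\E.
\end{equation}
Then the dynamics~\eqref{eq:update}--\eqref{eq:bc} is exponentially ergodic.
\end{theorem}

The opinions themselves usually keep oscillating. Suppose that some edge has $h_i\gamma_{ij}>0$ and $0<|u_i-u_j|<r_{ij}$. Infinitely often, a long string of self-loops brings the profile close to $u$ and is followed by that edge. Hence $x(k)$ almost surely does not converge.

Our second result allows real weights and a general trust rule
\begin{equation}\label{eq:step}
\gamma=g_{ij}\big(|x_i(k)-x_j(k)|/r\big).
\end{equation}
Here $r>0$ is a common \emph{confidence scale}, and each $g_{ij}:[0,\infty)\to[0,1]$ is a right-continuous step function with finitely many jumps, not necessarily monotone. We set $g_{ii}=0$. Rule~\eqref{eq:bc} is a special case.

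\begin{assumption}\label{ass:path}
Every agent either has $h_i<1$, or is joined to such an agent by a directed path whose edges all satisfy $\min g_{ij}>0$.
\end{assumption}

For rule~\eqref{eq:bc}, this says that every agent has some obstinacy.

\begin{theorem}[Ergodicity for general trust rules]\label{thm:generic}
Fix any network, prejudices, obstinacies, and step functions satisfying Assumption~\ref{ass:path}. The dynamics~\eqref{eq:update},~\eqref{eq:step} is exponentially ergodic for all $r>0$ outside a set of Hausdorff dimension zero. If instead $r$ is fixed and $u$ varies, it is exponentially ergodic for Lebesgue-almost every $u$.
\end{theorem}

\subsection{Relating gossip and synchronous dynamics}
With fixed weights, $x^\star$ is the unique fixed point of the synchronous map $x\mapsto\Exp[x(k+1)\,|\,x(k)=x]$. This link is lost under bounded confidence. Take two agents who listen to each other, with $u=(0,1)$, $h_i=9/10$, and $\gamma_{ij}=r_{ij}=1/2$. The synchronous map has two locally attracting fixed points, $u$ and $(9/22,13/22)$, so it remembers where it started. On the other hand, every gossip update fixes $u$. By Theorem~\ref{thm:all}, the gossip dynamics converges to $u$ almost surely from every initial profile. The randomness of the meetings is therefore essential to the loss of memory.

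\subsection{Example (continued) and exceptional cases}
In the example of Section~\ref{sect:example}, give the listener any rational $h<1$. Theorem~\ref{thm:all} applies, and by symmetry its time average now tends to $0$.

Condition~\eqref{eq:notie} cannot be dropped. Let an agent with $u_1=0$ and $h_1=1/2$ listen, with weight $1/2$ and bound $1$, to a totally stubborn agent at $1$. If $x_1(0)=0$, it never moves. If $0<x_1(0)<1$, it accepts every meeting, and its time average has a positive limit.

Nor can Assumption~\ref{ass:prime} simply be omitted. The next example satisfies~\eqref{eq:notie} and Assumption~\ref{ass:path}, but has weights equal to $1$. It also shows how badly ergodicity can fail at an exceptional scale of Theorem~\ref{thm:generic}.

\begin{proposition}\label{prop:diverge}
Take three agents with $u=(0,2,4)$ and $h_i=1/2$. Besides the self-loops, let the edges be $(1,2)$ and $(1,3)$, both with weight $1$ and bound $3$. If $x(0)=(0,5/2,9/2)$, then $\bar x_1(k)$ almost surely has no limit.
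\end{proposition}

\begin{proof}
For $i=2,3$ we have $x_i(k)=u_i+\varepsilon_i(k)$, where $\varepsilon_i(k)=2^{-1-N_i(k)}$ and $N_i$ counts the self-loops at $i$. The opinion $x_1$ stays in $[0,9/4]$. The meeting $(1,2)$ is always accepted, and at time $s$ it sets $x_1=1+\varepsilon_2(s)/2$. If the next update of agent~1 is $(1,3)$, at time $t$, this meeting is accepted exactly when $\varepsilon_3(t)<\varepsilon_2(s)/2$. If that next update is instead a refusal or a self-loop, agent~3 is out of reach until $(1,2)$ occurs again.

Let $\tilde x_1$ start at $0$, be set to $1$ by $(1,2)$, and be halved by $(1,1)$ and $(1,3)$. Its time average tends to $1/2$, and $x_1\ge\tilde x_1$ at all times.

Fix $\eta\in(0,1)$. The difference $N_2-N_3$ is a lazy symmetric random walk. By Donsker's theorem and the Hewitt--Savage law, almost surely there are infinitely many $k$ for which it exceeds $\sqrt k$ throughout $[\eta k,k]$, and likewise for $N_3-N_2$. Also, the gaps between occurrences of $(1,2)$ up to time $k$ are almost surely $O(\log k)$.

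In a late interval of the first kind, $(1,3)$ is always refused after the first $(1,2)$, and from then on $x_1-\tilde x_1=o(1)$. In an interval of the second kind, $x_1-\tilde x_1\ge3/2$ after every consecutive pair $(1,2),(1,3)$, and such pairs have frequency $1/25$. Letting $\eta\to0$ gives $\liminf\bar x_1(k)\le1/2$ and $\limsup\bar x_1(k)\ge1/2+3/50$.
\end{proof}

\section{Analysis of the gossip model}\label{sect:analysis}

The proofs take five steps: (i) we reduce ergodicity to an estimate on how closely one orbit approaches the thresholds; (ii) under bounded confidence, we find enough words that can be executed from any state of this orbit; (iii) we use them and a $p$-adic argument to show that exact linear relations are unlikely; (iv) we pass to approximate relations, which proves Theorem~\ref{thm:all}; (v) we obtain the same estimate for generic $r$ by counting orbits, which proves Theorem~\ref{thm:generic}.

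\subsection{Contraction and coupling}
Here we consider rule~\eqref{eq:step} under Assumption~\ref{ass:path}, which includes the setting of Theorem~\ref{thm:all}. Once its weight $\gamma$ is specified, an update is a nonexpansive affine map that preserves every cube containing $u$.

For each $i$ with $h_i=1$, let $(i,\pi(i))$ be the first edge of a shortest path as in Assumption~\ref{ass:path}. The \emph{sweep} is a fixed word of length $n$. It lists first the self-loops of the agents with $h_i<1$, and then the edges $(i,\pi(i))$ in order of increasing path length. Set $z_i=u_i$ if $h_i<1$, and $z_i=z_{\pi(i)}$ otherwise.

Whatever values of the $g_{ij}$ are used, the sweep fixes $z$, and its linear part has norm at most some $\lambda\in(0,1)$. Indeed, each row is updated once. Its sum then becomes either $h_i<1$, or an average that gives weight at least $\min g_{i\pi(i)}>0$ to a row whose sum is already below $1$.

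Cut $e(s),\dots,e(t-1)$ into consecutive blocks of length $n$, and set $\lambda(s,t)=\lambda^m$ if $m$ of the blocks are sweeps. For every choice of weights, the linear part of the evolution from $s$ to $t$ has norm at most $\lambda(s,t)$. By Hoeffding's inequality, there is $\kappa>0$ such that
\begin{equation}\label{eq:contract}
\Prob[\lambda(s,s+l)>e^{-\kappa l}]\le Ce^{-\alpha l}.
\end{equation}

The \emph{reference orbit} $z(k)$ is the orbit started at $z$. If $e(k)=(i,j)$, the \emph{margin} $\mu(k)$ is the distance from $|z_i(k)-z_j(k)|$ to the nearest threshold $rb$, where $b$ ranges over the jump points of $g_{ij}$. The margin is infinite if $g_{ij}$ has no jump.

\begin{proposition}\label{prop:criterion}
The dynamics is exponentially ergodic if
\begin{align}
&\Prob[\mu(k)\le e^{-\kappa k}]\le Ce^{-\alpha k}\quad\text{for all }k,\label{eq:A}\\
&\Prob[\mu(k)>0\text{ for all }k]>0.\label{eq:B}
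\end{align}
\end{proposition}

\begin{proof}
For $\delta\in(0,1/2]$, let $T_\delta$ be the first $k$ with $\mu(k)\le2\delta\lambda(0,k)$. By induction, an orbit that starts within $\delta$ of $z$ is within $\delta\lambda(0,k)$ of $z(k)$, and uses the same weight, at every time $k<T_\delta$.

By~\eqref{eq:contract} and~\eqref{eq:A}, the probability of $\mu(k)\le\lambda(0,k)$ decays exponentially, and hence so does $\Prob[T_\delta=k]$. By the Borel--Cantelli lemma and~\eqref{eq:B}, $\inf_k\mu(k)/\lambda(0,k)>0$ with positive probability. We can therefore fix $\delta$ with $\Prob[T_\delta=\infty]>0$.

Given $X$, choose $\ell$ with $\lambda^\ell\diam X\le\delta$. A \emph{trial} reads $n\ell$ edges and fails unless they form $\ell$ sweeps. It then runs a fresh reference orbit on the following edges, and fails at step $T_\delta$ if this is finite. Start a trial at time $0$, and a new one after each failure.

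The number $D$ of edges read by a trial is a stopping time, so the trials are independent and identically distributed. For small $\theta>0$ we have $\Exp[e^{\theta D};D<\infty]<1$. Hence the starting time $S$ of the successful trial satisfies $\Exp[e^{\theta S}]<\infty$. At time $S+n\ell$, all orbits from $X$ are within $\delta$ of $z$, and afterwards they all use the same weights. Thus
$$\Exp[\Delta_k]\le\diam X\,\Big(\Prob\big[S+n\ell>\lfloor k/2\rfloor\big]+\Exp\big[\lambda(\lfloor k/2\rfloor,k)\big]\Big)\le Ce^{-\alpha k}.$$

Now extend the edge sequence to negative times. As $m\to\infty$, the closures of the images of $X$ under the evolution from $-m$ to $k$ decrease almost surely to a point $\xi(k)$, which does not depend on $X$. The process $\xi$ is stationary and ergodic, and $\|x(k)-\xi(k)\|\le\Delta_k$.

Almost surely, a trial started at some time before $-n\ell$ succeeds. For $k\ge0$, the update at time $k$ is then continuous at $\xi(k)$, so it maps $\xi(k)$ to $\xi(k+1)$. Hence the law of $\xi(0)$ is invariant. Since $\sum_k\Exp[\Delta_k]<\infty$, we have $x(k)-\xi(k)\to0$ almost surely. This gives convergence in law and uniqueness of the invariant law. Birkhoff's theorem gives $\bar x(k)\to x^\star=\Exp[\xi(0)]$.

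Finally, the Markov property yields $\|\Exp[x(k+l)\,|\,x(k)]-x^\star\|\le\Exp[\Delta_l]$. Therefore
$$\big|\Exp[(x(k)-x^\star)^\top(x(k+l)-x^\star)]\big|\le Ce^{-\alpha l},$$
and summing over pairs of times gives the mean square bound.
\end{proof}

\subsection{Safe words and their matrices}
In this subsection and the next two, we work under the hypotheses of Theorem~\ref{thm:all}. Then $z=u$, and the sweep consists of all the self-loops. A profile is \emph{reachable} if some word leads to it from $u$.

A word is \emph{safe} if all its margins are positive when it is executed from $u$. We use two facts.
\begin{enumerate}
\item[(S1)] A meeting with zero margin is refused. Replacing such meetings by self-loops turns any word into a safe word with the same trajectory.
\item[(S2)] For each safe word $w$ there is $\ell$ with the following property. From any reachable profile, after any string of self-loops in which every agent appears at least $\ell$ times, $w$ is executed with positive margins and with the same weights as from $u$. This holds because such a string brings the profile uniformly close to $u$.
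\end{enumerate}

An edge $(i,j)$ with $i\ne j$ is \emph{active} if $h_i\gamma_{ij}>0$ and it is accepted at some reachable profile. Let $\B$ be the set of active edges with $u_i\ne u_j$. Let $\B_i$ consist of the edges of $\B$ that are the last edge of a walk of active edges starting at $i$, and put $\A=\{i:\B_i\ne\emptyset\}$. If $i\notin\A$ and $(i,j)$ is active, then $u_j=u_i$ and $j\notin\A$. So the agents outside $\A$ never move along the reference orbit.

Set $y_i(k)=z_i(k)-u_i$ for $i\in\A$, and $c_e=u_j-u_i\ne0$ for $e=(i,j)\in\B$. An update of $i\in\A$ along $e=(i,j)$ with weight $\gamma$ reads
\begin{equation}\label{eq:y}
y_i\leftarrow h_i\big((1-\gamma)y_i+\gamma y_j+\gamma c_e\big),
\end{equation}
where $y_j$ is absent if $j\notin\A$ and $c_e$ is absent if $e\notin\B$. If $\gamma>0$, then $e$ is active. Thus every step acts on $(y,c)\in\R^\A\times\R^\B$ by an invertible rational matrix that leaves $c$ unchanged. For a safe word $w$, let $F_w$ be the product of these matrices when $w$ is executed from $u$. We write $E_{ij}$ and $E_{ie}$ for the matrix units.

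\begin{lemma}\label{lem:algebra}
If $i\in\A$ and $e\in\B_i$, then $E_{ie}$ is a rational linear combination of matrices $F_w^{-1}$ with $w$ safe.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the rational span of these inverses. A string of self-loops in which $i$ appears $k_i$ times is safe, and its matrix is $D=\operatorname{diag}(h_i^{k_i})\oplus I$. For any $\ell$, the matrices $D^{-1}$ with all $k_i\ge\ell$ span a space that contains each $E_{ii}$: increase $k_i$ by one and subtract. That space then contains $I$ as well.

If $w$ and $w'$ are safe, (S2) shows that $F_w^{-1}D^{-1}F_{w'}^{-1}\in\mathcal M$ for all such $D$, once $\ell$ is large. Taking linear combinations gives $F_w^{-1}F_{w'}^{-1}\in\mathcal M$. So $\mathcal M$ is a unital matrix algebra, and it contains the inverses of its invertible elements.

Let $e=(i,j)$ be active, with $i\in\A$. By (S1), $e$ is accepted after some safe word $w$, and the word $we$ is safe. The matrix $F=F_{we}F_w^{-1}$ of this accepted meeting lies in $\mathcal M$. If $j\in\A$, then $E_{ii}FE_{jj}=h_i\gamma_{ij}E_{ij}$. If $e\in\B$, then $E_{ii}F(I-\sum_{l\in\A}E_{ll})=h_i\gamma_{ij}E_{ie}$. Multiplying these matrix units along a walk of active edges proves the claim.
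\end{proof}

\subsection{Exact relations}
The next lemma says that a rational hyperplane, when carried along by the dynamics, is unlikely to hit a given integer point. The reason is that the hyperplane drifts to infinity in the $p$-adic metric.

\begin{lemma}\label{lem:exact}
There are $C,\beta>0$ with the following property. Condition on the edges before a time $s$, and let $F$ be the random matrix that the reference orbit applies between times $s$ and $s+m$. Let $f(y)=a\cdot y+a_0$ have rational coefficients, with $a\ne0$. Let $(y',c')\in\Z^\A\times\Z^\B$ satisfy $0<|c'_e|\le H$ for all $e$, and write $F^{-1}(y',c')=(y'',c')$. Then
$$\Prob[f(y'')=0]\le CHe^{-\beta m}.$$
\end{lemma}

\begin{proof}
At each step of the reference orbit, compose $f$ with the inverse of~\eqref{eq:y}, using the weight $\gamma$ of that step and the constants $c'$ in place of $c$. The coefficients change as follows:
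$$a_i\leftarrow\frac{a_i}{h_i(1-\gamma)},\qquad a_j\leftarrow a_j-\frac{\gamma}{1-\gamma}\,a_i,\qquad a_0\leftarrow a_0-\frac{\gamma}{1-\gamma}\,a_ic'_e .$$
Here the right-hand sides use the old values, and absent terms are omitted as in~\eqref{eq:y}. We must bound the probability that the final function vanishes at $y'$. Define
$$\sigma_i=\max_{e\in\B_i}|c'_e|_p\ge\frac1H,\qquad \nu=\max_{i\in\A}\sigma_i|a_i|_p>0,\qquad\rho=\frac{|a_0|_p}{\nu}.$$

Assumption~\ref{ass:prime} gives $|h_i(1-\gamma)|_p\ge p$ and $|\gamma/(1-\gamma)|_p\le1$, also when $\gamma=0$. For an active edge $e=(i,j)$ we have $\sigma_j\le\sigma_i$ and $|c'_e|_p\le\sigma_i$, whenever these terms are present. So no step increases $\nu$, and no step changes $a_0$ by more than $\nu$ in $p$-adic absolute value. It follows that \emph{once $\rho>1$, the ratio $\rho$ never decreases}. Moreover, a sweep leaves $a_0$ unchanged and divides $\nu$ by at least $p$.

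Next we show that $\rho$ can always be pushed above $1$. For a safe word $w$, let $f_w$ be the function obtained from the current $f$ by applying the steps of $w$ with the weights they have from $u$. Then $f_w(0)-a_0$ is the product of $a$ with the $y$-part of $F_w^{-1}(0,c')$. Write $E_{ie}=\sum_wq_wF_w^{-1}$ as in Lemma~\ref{lem:algebra}. This gives
$$a_ic'_e=\sum_wq_w\big(f_w(0)-a_0\big)\qquad(e\in\B_i).$$
Hence there are a finite set $\mathcal W$ of safe words, including the empty word, and a constant $C_0$, both independent of $f$ and $c'$, such that
$$\nu\le C_0\max_{w\in\mathcal W}|f_w(0)|_p .$$
As $\nu$ never increases, some $w\in\mathcal W$ produces $\rho\ge1/C_0$.

Choose $\ell\ge1$ such that (S2) holds for all $w\in\mathcal W$ and $p^\ell>C_0$. Consider the word made of $\ell$ sweeps, then the $w\in\mathcal W$ suited to the function obtained at that point, and then $\ell$ more sweeps. From any reachable profile this word makes $\rho>1$, and it at least doubles $\rho$ if $\rho>1$ already. Its length is at most a constant $L$.

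Cut the $m$ steps into blocks of length $L$, and call a block successful if it begins with the word just described. Given the past, each block succeeds with probability at least $|\E|^{-L}$. So the number $J$ of successes satisfies
$$\Exp[2^{-J}]\le\big(1-\tfrac12|\E|^{-L}\big)^{\lfloor m/L\rfloor}.$$
If $J\ge1$, the final ratio exceeds $2^{J-1}$. If the final function vanishes at the integer vector $y'$, then $|a_0|_p\le\max_i|a_i|_p\le H\nu$, that is, $\rho\le H$. Vanishing therefore implies $2^J\le2H$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{Ergodicity under bounded confidence}
The prejudices and the bounds are arbitrary real numbers. We handle them by treating them as coordinates, and by following all the integer relations that the enlarged state approximately satisfies.

\begin{lemma}\label{lem:approx}
For every nonzero $d\in\{-1,0,1\}^\A$ and every $\tau\in\R$,
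$$\Prob\big[|d\cdot y(k)-\tau|\le e^{-\kappa k}\big]\le Ce^{-\alpha k}.$$
\end{lemma}

\begin{proof}
Put $\delta=e^{-\kappa k}$ and $v(t)=(y(t),c,\tau)\in\R^N$, and let the update matrices act trivially on the last coordinate. Let $q$ be a common denominator of their entries. For an integer $M\ge2$ and a number $\theta>0$ to be chosen, and for $0\le j\le N$, set
$$m_j=M^j\lfloor\theta k\rfloor,\qquad t_j=k-(m_1+\dots+m_j),\qquad H_j=(2q)^{m_0+\dots+m_j}\le(2q)^{2m_j}.$$
Given $M$, we take $\theta$ so small that $t_N\ge0$ and $H_N^{N+1}\delta\to0$ as $k\to\infty$. We may assume that $k$ is large.

Let $\Lc_j\subseteq\Q^N$ be the span of the integer row vectors $a$ such that
$$\|a\|\le H_j\qquad\text{and}\qquad|a\,v(t_j)|\le H_j\delta .$$
This space is determined by the edges before time $t_j$.

We first claim that $\Lc_j$ annihilates an integer vector $v'=(y',c',\tau')$ with
\begin{equation}\label{eq:point}
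\|v'\|\le H_j^{N+1}\qquad\text{and}\qquad c'_e\ne0\text{ for all }e\in\B.
\end{equation}
Suppose that the coordinate functional of some $e\in\B$ belonged to $\Lc_j$. By Cramer's rule, it would be a combination of at most $N$ generators, with coefficients bounded by $(NH_j)^N$. This would give $|c_e|\le N(NH_j)^NH_j\delta$, which is false for large $k$. So none of these coordinates vanishes identically on the annihilator of $\Lc_j$. Again by Cramer's rule, the annihilator has an integer basis with entries bounded by $(NH_j)^N$. The product of the $\B$-coordinates of a combination of the basis vectors is a nonzero polynomial of degree less than $N$ in the coefficients. It is therefore nonzero for some coefficients in $\{0,\dots,N\}$, and the claim follows.

Now suppose that $|d\cdot y(k)-\tau|\le\delta$, so that $(d,0,-1)\in\Lc_0$. Let $F_j$ be the matrix applied between times $t_{j+1}$ and $t_j$. Multiplying a row vector by one update matrix at most doubles its norm. Hence, if $a$ is a generator of $\Lc_j$, then $q^{m_{j+1}}aF_j$ is a generator of $\Lc_{j+1}$. Thus
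$$\Lc_jF_j\subseteq\Lc_{j+1}.$$
The $N+1$ dimensions of these spaces are nondecreasing and lie in $\{1,\dots,N\}$. So $\Lc_jF_j=\Lc_{j+1}$ for some $j<N$.

The space $\Lc_{j+1}$ contains $(d,0,-1)F_0\cdots F_j$, whose $y$-part is nonzero. Let $a^{(j)}$ be the first element of $\Lc_{j+1}$ with nonzero $y$-part, in a fixed enumeration of $\Q^N$. It is determined by the edges before $t_{j+1}$. Since $a^{(j)}F_j^{-1}\in\Lc_j$, we conclude that
$$a^{(j)}F_j^{-1}v'=0\quad\text{for some $j<N$ and some integer vector $v'$ satisfying~\eqref{eq:point}.}$$

For each fixed $j$ and $v'$, apply Lemma~\ref{lem:exact} at time $s=t_{j+1}$ to the function $f(y)=a^{(j)}\cdot(y,c',\tau')$. There are at most $(3H_j^{N+1})^N$ choices of $v'$. The probability in question is therefore at most
$$C\sum_{j<N}H_j^{(N+1)^2}e^{-\beta m_{j+1}}\le C\sum_{j<N}\Big((2q)^{2(N+1)^2}e^{-\beta M}\Big)^{m_j}.$$
Choosing $M$ so that the bracket is at most $e^{-1}$ gives the bound $Ce^{-\theta k}$.
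\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Consider an edge $(i,j)$ with $i\ne j$. If neither endpoint is in $\A$, its margin is a positive constant, by~\eqref{eq:notie}. Otherwise, a margin of at most $e^{-\kappa k}$ means that $y_i(k)-y_j(k)$ is within $e^{-\kappa k}$ of one of the numbers $u_j-u_i\pm r_{ij}$, where an absent coordinate is read as zero. Lemma~\ref{lem:approx} then gives~\eqref{eq:A}.

By~\eqref{eq:A} and the Borel--Cantelli lemma, almost surely only finitely many margins vanish. Hence there is a word after which, with positive probability, all margins are positive. By (S1), a safe word leads to the same profile, and this gives~\eqref{eq:B}. Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\subsection{Ergodicity for general trust rules}
We return to rule~\eqref{eq:step} under Assumption~\ref{ass:path}. A \emph{test} is a linear function $\varphi(x)=\pm(x_i-x_j)/b$, where $b$ is a jump point of $g_{ij}$. The weights at a profile $x$ are determined by which tests satisfy $\varphi(x)<r$.

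Let $\K$ be the countable field generated by the $h_i$, the $u_i$, and the values and jump points of the $g_{ij}$. The reference orbit stays in $\K^\V$. Hence no margin vanishes when $r\notin\K$, and~\eqref{eq:B} holds. It remains to prove~\eqref{eq:A}.

\begin{lemma}\label{lem:count}
Let $r_0>0$ lie outside $\K$, and let $\varepsilon\in(0,1)$. There is an open interval $I$ around $r_0$ with the following property. With probability at least $1-Ce^{-\alpha k}$ over the edges, $z(k)$ takes at most $Ce^{C_1\varepsilon k}$ values as $r$ ranges over $I$. The constant $C_1$ depends on neither $r_0$ nor $\varepsilon$.
\end{lemma}

\begin{proof}
We choose integers $0=L'_0<L_1<L'_1<\dots<L_n<L'_n$ in this order, with $L'_j=\lceil L_j/\varepsilon\rceil$, and then a number $\delta\in(0,r_0)$. Call a time $t$ \emph{regular} if $\lambda(t,t+l)\le e^{-\kappa l}$ for $L_1\le l\le L'_n$. By~\eqref{eq:contract}, taking $L_1$ large makes each time regular with probability at least $1-\varepsilon$, whatever the later choices. Regularity depends on $L'_n$ consecutive edges. By Hoeffding's inequality on each residue class modulo $L'_n$, at most $2\varepsilon k$ times before $k$ are irregular, except with probability $Ce^{-\alpha k}$.

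Consider an orbit for any value of $r$. Call $t$ \emph{critical} if $|\varphi(x(t))-r_0|\le\delta$ for some test $\varphi$. We make our choices so that the following cannot happen: a regular time $t_0$ is critical, and so is some $t_j\in(t_0+L_j,t_0+L'_j]$ for each $j=1,\dots,n$.

Suppose it does happen, with tests $\varphi_0,\dots,\varphi_n$. Using the weights of this orbit, write
$$\varphi_j(x(t_j))=a_j\cdot x(t_0)+b_j,\qquad a_j\in\K^\V,\quad b_j\in\K.$$
We have $a_0\ne0$, and regularity gives $\|a_j\|\le C_2e^{-\kappa L_j}$ for $j\ge1$, where $C_2$ depends only on the tests. These $n+1$ vectors are dependent. Let $j\ge1$ be the first index for which $a_j=\sum_{i<j}q_ia_i$ with $q_i\in\K$. The independent tuple $(a_0,\dots,a_{j-1})$ belongs to a finite list determined by $L'_{j-1}$. We can thus choose $L_j$ so large that necessarily $\sum_i|q_i|\le1/2$. Eliminating $x(t_0)$, we obtain
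$$\Big|r_0\Big(1-\sum_{i<j}q_i\Big)-\Big(b_j-\sum_{i<j}q_ib_i\Big)\Big|\le2\delta .$$
The left side is nonzero because $r_0\notin\K$, and it has finitely many possible values once $L'_n$ is fixed. For small enough $\delta$ this is a contradiction.

Consequently, each regular critical time $t$ has an index $j$ such that $(t+L_j,t+L'_j]$ contains no critical time. Any $L'_j$ consecutive times include at most $L_j+1$ critical times with index $j$. So, on the event found in the first paragraph, every orbit has at most $(2n+2)\varepsilon k+C$ critical times before $k$.

Let $I=(r_0-\delta,r_0+\delta)$. For fixed edges, the reference orbits with $r\in I$ form a tree. At a noncritical node the weight is the same for all $r\in I$, so the node has one child. A critical node has at most $G$ children, where $G$ bounds the number of values of each $g_{ij}$. The tree therefore has at most $G^{(2n+2)\varepsilon k+C}$ nodes at depth $k$.
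\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\mathcal R$ be the set of $r>0$ for which $\Prob[\mu(k)\le e^{-\kappa k/2}]$ does not decay exponentially in $k$. By Proposition~\ref{prop:criterion}, the dynamics is exponentially ergodic for $r\notin\mathcal R\cup\K$.

Take $r_0$, $\varepsilon$, and $I$ as in Lemma~\ref{lem:count}, and cover $I$ by consecutive cells of length $e^{-\kappa k/2}$. Say that a cell is \emph{hit} if the event of the lemma occurs and $\mu(k)\le e^{-\kappa k/2}$ for some $r\in I$ in that cell. Each value of $z(k)$ accounts for a bounded number of hit cells, so at most $Ce^{C_1\varepsilon k}$ cells are hit. Call a cell \emph{heavy} if it is hit with probability greater than $e^{-\varepsilon k}$. Taking expectations, there are at most $Ce^{(C_1+1)\varepsilon k}$ heavy cells.

Every point of $\mathcal R\cap I$ lies in a heavy cell for infinitely many $k$. Covering by these cells shows that $\mathcal R\cap I$ has Hausdorff dimension at most $2(C_1+1)\varepsilon/\kappa$. Countably many such intervals cover $(0,\infty)\setminus\K$, and $\K$ is countable. Since $\varepsilon$ is arbitrary, $\mathcal R\cup\K$ has dimension zero.

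Finally, fix $r$ and a vector $u\ne0$. For $t>0$, the margins for the parameters $(tu,r)$ are $t$ times those for $(u,r/t)$. By the above,~\eqref{eq:A} and~\eqref{eq:B} hold for $(tu,r)$ for almost every $t$. The prejudice vectors satisfying these two conditions form a Borel set, and integration in polar coordinates shows that it has full measure.
\end{proof}

\section{Conclusion and open problems}
Under the hypotheses of either theorem, the ergodicity of prejudiced gossip survives when the network depends on the opinions. The long-run profile is then determined by the prejudices and the trust rule, and not by the history of the meetings. Under bounded confidence, the way obstinacy is distributed also matters in a way that it does not with fixed weights. A slight obstinacy in every agent restores ergodicity, whereas a few totally stubborn agents need not.

Two questions remain. First, we do not know whether Theorem~\ref{thm:all} holds for all real weights $h_i,\gamma_{ij}\in[0,1)$. Proposition~\ref{prop:diverge} shows that it fails for $\gamma_{ij}=1$. Second, our exponential rates rely on long strings of self-loops, and they give no useful bound in terms of the population size or the obstinacy. It would be valuable to know how long the influence of history lasts, and which opinion parties the invariant law selects as the obstinacy tends to zero.

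\end{document}
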